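# LocalSGD under Average Gradient Similarity: The Price of Dimension, and How Noise Reduces It

Claude

*Autonomous unpublished manuscript*

## Abstract

Known proofs that LocalSGD beats minibatch SGD (MbSGD) on non-convex problems constrain each worker separately, through uniform gradient similarity, Hessian similarity or weak convexity. We ask what happens when the gradients are $\bar\zeta$-similar only *on average* and only the *global* objective is weakly convex. The answer depends on the dimension $d$. For a target $\|\nabla f\|^2\le\varepsilon$ with $\bar\zeta^2\ll\varepsilon$, we prove that:

1. LocalSGD beats MbSGD in every fixed dimension, with none of the worker-wise assumptions.
2. For convex $f$, the worst-case number of rounds it needs to visit a stationary point is that of MbSGD times $\Theta_d\big((\bar\zeta^2/\varepsilon)^{(d+1)/(d^2+1)}\big)$. No schedule of stepsizes in $[0,1/L]$ improves the exponent.
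3. With injected Gaussian noise and geometric-median aggregation, the factor drops to $\mathcal O(d\bar\zeta^2/\varepsilon)$. The median alone gives no improvement.

## 1 Introduction

We study the following problem, with $\|\cdot\|$ the Euclidean norm.

| | |
|---|---|
| **Model:** | Minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. |
| **Oracle:** | Unbiased gradients with variance at most $\sigma^2$, drawn independently. |
| **$\varepsilon$-stationary point:** | $\Vert\nabla f(x)\Vert^2\le\varepsilon$. |

LocalSGD runs for $R$ rounds, starting at $x_0$. In each round the workers leave a common point and take $\tau$ steps
$$x^i_{t+1}=x^i_t-\eta_t\mathbf g^i_t,$$
where $\mathbf g_t^i$ is the oracle's estimate of $\nabla f_i(x^i_t)$. The mean of their endpoints starts the next round. The iterates of one worker in one round form a *local trajectory*.

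We write $\operatorname{avg}_i$ for $\frac1n\sum_i$, and put $\bar x_t=\operatorname{avg}_ix_t^i$ and $T=\tau R$. The symbols $\mathcal O_d$ and $\lesssim$ hide constants that depend only on $d$, and $C$ denotes such a constant. The baseline, MbSGD, spends all $\tau$ queries at the common point. It needs order $L\Delta/\varepsilon$ rounds however large $\tau$ is.

### 1.1 Assumptions

**Assumption 1** (average gradient similarity)**.** *For some $\bar\zeta>0$ and all $x$, $\operatorname{avg}_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\bar\zeta^2$.*

**Assumption 2** (global weak convexity)**.** *For some $\rho\in[0,L]$, the function $f+\frac\rho2\|\cdot\|^2$ is convex.*

Assumption 1 compares the workers at a *common* point. During a round they are at different points, and each may be exactly where its own gradient is atypical. The usual remedy is the uniform constant $\zeta=\sup_{x,i}\|\nabla f_i(x)-\nabla f(x)\|$, which can be as large as $\sqrt n\,\bar\zeta$. Our upper bounds hold for every $n$ and do not involve $\zeta$.

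### 1.2 Related Work

**Analyses of LocalSGD**

- Koloskova et al. [2020] need only Assumption 1. Their bound contains the term $L\Delta/R$, so it never improves on MbSGD.
- Anonymous [2022], our starting point, extends the convex speedup of Woodworth et al. [2020]. If some convex combination of the $f_i$ is $\rho$-weakly convex, it obtains the rate
$$\Big(\frac L\tau+\rho\Big)\frac\Delta R+\sqrt{\frac{L\Delta\sigma^2}{n\tau R}}+\frac{(L\Delta\sigma)^{2/3}}{\tau^{1/3}R^{2/3}}+\Big(\frac{L\Delta\zeta}{R}\Big)^{2/3}=:\mathcal B(\zeta).\tag{1}$$
To pass from $\zeta$ to $\bar\zeta$, it adds Hessian similarity and a Lipschitz-Hessian condition.
- Luo et al. [2025] obtain a speedup in terms of $\bar\zeta$ when *every* $f_i$ is weakly convex. Patel et al. [2026] give upper and lower bounds under averaged similarity when every $f_i$ is convex.
- Drift-corrected methods [Karimireddy et al., 2020, Patel et al., 2022] gain from Hessian similarity. In our class, both the Hessian dissimilarity and the workers' weak convexity constants can be of order $L$.

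**Related techniques**

- Vavasis [1993] and Bubeck and Mikulincer [2020] study stationarity in fixed dimension, using algorithms that search the space. Our question concerns the trajectories of LocalSGD itself.
- Bounding the KL divergence between noisy gradient trajectories is standard in sampling and generalization theory [Dalalyan, 2017, Pensia et al., 2018].
- We use the concentration argument for the geometric median from Minsker [2015]. Pillutla et al. [2022] use this median for robust federated aggregation. Chen et al. [2019] inject noise into median-based SGD to bring the median closer to the mean. Our noise has a different purpose, which is to make the workers visit statistically similar points.

**Questions**

1. Do Assumptions 1 and 2 alone allow LocalSGD to beat MbSGD?
2. How quickly can the workers reach the places where they are atypical, and how many rounds does this cost?
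3. Can a simple change to the algorithm keep them away from those places?

### 1.3 Contributions

1. Under Assumptions 1 and 2, we prove (1) with $\bar\zeta$ in place of $\zeta$, at the cost of one additional term and constants depending on $d$ (Theorem 1). For $d\ge3$ some additional term is necessary.
2. We determine the exact exponent, $(d+1)/(d^2+1)$, in the number of rounds needed to visit a stationary point (Theorem 2).
3. We show that noise and a median restore the one-dimensional exponent in every dimension, losing only a factor $d$ (Theorem 3).

## 2 Theory

### 2.1 Convergence analysis

Assumptions 1 and 2 are in force throughout.

**Theorem 1** (averaged iterates)**.** *For all $n,\tau,R,\sigma$, LocalSGD with a suitable constant stepsize $\eta\le1/L$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\mathcal O_d\left(\mathcal B(\bar\zeta)+\frac{L\Delta}R\Big(\frac{R\bar\zeta^2}{L\Delta}\Big)^{\frac1{d+3}}\right).$$

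**Theorem 2** (the exact exponent)**.** *Let $\sigma=0$, and define*
$$\alpha_d=\frac{d+1}{d^2+1},\qquad R^\star=\frac{L\Delta}{\varepsilon}\Big(\frac{\bar\zeta^2}{\varepsilon}\Big)^{\alpha_d}.$$
*There are $c_d,C_d>0$ such that the following hold whenever $\bar\zeta^2\le c_d\varepsilon$.*

1. *Let $\rho\le L/16$ and $h=\min\{(c_d\varepsilon/\bar\zeta^2)^{\alpha_d},\,L/(16\rho)\}$. Take $\tau\ge4h^{3/2}$ and $\eta=h/(L\tau)$. If $R\ge C_d(R^\star+\rho\Delta/\varepsilon)$, then at least half of the $nR$ local trajectories contain an $\varepsilon$-stationary point.*
2. *There is an instance with convex $f$, infinitely differentiable $f_i$ and $n=\mathcal O_d((\varepsilon/\bar\zeta^2)^{6/5})$ with the following property. For every $R\le R^\star/C_d$, every $\tau$ and all stepsizes $\eta_t\in[0,1/L]$, the convex hull of all iterates contains no $\varepsilon$-stationary point. This remains true if the server uses the geometric median in place of the mean.*

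The geometric median of $x^1,\dots,x^n$ minimizes $\sum_i\|x^i-x\|$. If the minimizers form a segment, we take its midpoint. *Perturbed LocalSGD* aggregates by this median and takes the local steps
$$x_{t+1}^i=x_t^i-\tfrac1L\big(\nabla f_i(x_t^i)+\gamma\xi_t^i\big),\qquad\gamma^2=100\tau\bar\zeta^2,$$
with independent $\xi_t^i\sim\mathcal N(0,I_d)$.

**Theorem 3** (noise improves the exponent)**.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\sigma=0$, $\rho\le L/16$ and $d\bar\zeta^2\le c_0\varepsilon$. Take $\tau=\lfloor\min\{c_0\varepsilon/(d\bar\zeta^2),\,L/(16\rho)\}\rfloor$. If*
$$R\ge C_0\Big(\frac{L\Delta}\varepsilon\cdot\frac{d\bar\zeta^2}\varepsilon+\frac{\rho\Delta}{\varepsilon}\Big),$$
*then a uniformly random iterate $x^i_t$ ($i\in[n]$, $t<T$) of perturbed LocalSGD is $\varepsilon$-stationary with probability at least $9/10$.*

**Remark 1** (communication complexity)**.** Let $\rho=0$, let $\tau$ be large, and put $z=\bar\zeta^2/\varepsilon\ll1$. Measured in units of $L\Delta/\varepsilon$, Theorem 1 needs $z^{1/(d+2)}$ rounds, whereas the bound $\mathcal B(\bar\zeta)$ alone would need $z^{1/2}$. Since $\alpha_d=1,\frac35,\frac25,\frac5{17},\dots$, Theorem 2 shows that $\zeta$ cannot simply be replaced by $\bar\zeta$ in (1) for any $d\ge3$, even with constants depending on $d$.

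**Remark 2** (output)**.** In Theorem 2.1, the server can broadcast a random local trajectory and have every worker evaluate its gradient along it. This costs one more round's worth of oracle calls and identifies an $\varepsilon$-stationary point with probability at least $1/2$.

**Remark 3** (scope)**.** The two parts of Theorem 2 match when $\rho\lesssim Lz^{\alpha_d}$, and in particular for convex $f$. The lower bound concerns LocalSGD and its median variant, not all algorithms. For the output $\bar x_t$, our results place the best exponent between $1/(d+2)$ and $\alpha_d$ without determining it.

### 2.2 Proof sketch

Replacing $f_i(x)$ by $(L/\varepsilon)f_i(\sqrt\varepsilon x/L)$ maps
$$(L,\varepsilon,\Delta,\rho,\bar\zeta,\sigma,\eta)\mapsto(1,\,1,\,L\Delta/\varepsilon,\,\rho/L,\,\bar\zeta/\sqrt\varepsilon,\,\sigma/\sqrt\varepsilon,\,L\eta).$$
For the upper bounds we therefore assume $L=\varepsilon=1$ and use a constant stepsize $\eta\le1$. Put
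$$h=\eta\tau,\qquad p=1/\alpha_d,\qquad\omega=\bar\zeta^2h^p.$$

The exponent comes from a comparison of volumes. A worker moving down a unit slope can be stopped by a bump in $f_i-f$, which costs order $1$ in $\int\|\nabla f_i-\nabla f\|^2$. Assumption 1 allows a budget of $\bar\zeta^2$ per unit volume, so the bumps are affordable only after the workers have spread out.

Steering a worker sideways by $r$ over a length $h$ takes a force $r/h$ on a tube of radius $r/h$, at a cost of $r^{d+1}/h^d$. The two costs balance at $r=h^{d/(d+1)}$. The available volume is then $hr^{d-1}=h^p$, so all workers can be stopped once $\omega$ is of order $1$.

The following lemmas concern one round. We index it by $t=0,\dots,\tau$, call its starting point $x_0$, and write $x_\tau^i$ for the endpoints before averaging. Define
$$A_i=\eta\sum_{t<\tau}\|\nabla f_i(x_t^i)\|^2.$$
Worker $i$ is *stalled* if $A_i\le h/4$ although $\|\nabla f(x_t^i)\|>1$ for all $t<\tau$.

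**Lemma 4** (descent lemma)**.** *Let $\sigma=0$, $h\ge1$, $\rho h\le1/16$ and $\omega\le1$. There is a set $N$ of at least $(1-C\sqrt\omega)n$ workers such that*
$$f(\bar x_\tau)\le f(x_0)-\frac1{4n}\sum_{i\in N}A_i+C\sqrt\omega\,h.$$

**Lemma 5** (distance lemma)**.** *If $\rho h\le1$, then for all $t\le\tau$,*
$$\mathbb E\big(\operatorname{avg}_i\|x_t^i-\bar x_t\|\big)^2\lesssim\eta^2\tau\sigma^2+\bar\zeta^2(h^2+h^{d+2}).$$

**Lemma 6** (stalling lemma)**.** *Let $\sigma=0$, $h\ge1$, $\rho h\le1/16$ and $\eta\le1/(4\sqrt h)$. At most $C\omega n$ workers are stalled.*

*Proof of Theorem 1.* The usual smoothness inequality for the averaged iterate [Anonymous, 2022, Lemma 9] is
$$\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\eta2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac{\eta^2\sigma^2}{2n}+\frac\eta2\mathbb E\big\|\operatorname{avg}_i\nabla f_i(x_t^i)-\nabla f(\bar x_t)\big\|^2.$$
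The last norm is at most $\operatorname{avg}_i\|x_t^i-\bar x_t\|$, so a first moment over the workers is enough. Summing and applying Lemma 5 gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\lesssim\frac\Delta{\eta T}+\frac{\eta\sigma^2}n+\eta^2\tau\sigma^2+\bar\zeta^2(h^2+h^{d+2}).$$
The theorem follows on taking
$$\eta=\min\Big\{1,\ \frac1{\rho\tau},\ \sqrt{\frac{n\Delta}{T\sigma^2}},\ \Big(\frac\Delta{\tau T\sigma^2}\Big)^{\frac13},\ \frac1\tau\Big(\frac\Delta{R\bar\zeta^2}\Big)^{\frac13},\ \frac1\tau\Big(\frac\Delta{R\bar\zeta^2}\Big)^{\frac1{d+3}}\Big\}.\qquad\square$$

*Proof of Theorem 2.1.* The parameters give $\omega\le c_d$ and satisfy the hypotheses of Lemmas 4 and 6. In a given round, let $\pi$ be the fraction of workers that visit no $1$-stationary point. Each of them is stalled or has $A_i>h/4$. The two lemmas therefore give
$$f(\bar x_\tau)\le f(x_0)-\pi h/16+C\sqrt\omega\,h.$$
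Summing over the rounds, the mean of $\pi$ is at most $16\Delta/(hR)+C\sqrt{c_d}$. This is at most $1/2$ when $c_d$ is small and $R\ge64\Delta/h$. $\square$

Appendix A proves the lemmas, Appendix B proves Theorem 2.2, and Appendix C proves Theorem 3.

## 3 Conclusion

| Method | Worker-wise assumption | Guarantee for | Rounds, in units of $L\Delta/\varepsilon$ |
|---|---|---|---|
| LocalSGD [Koloskova et al., 2020] | none | $\bar x_t$ | $1$ |
| LocalSGD [Anonymous, 2022] | uniform similarity | $\bar x_t$ | $\rho/L+(\zeta^2/\varepsilon)^{1/2}$ |
| LocalSGD [Luo et al., 2025] | each $f_i$ is $\rho$-weakly convex | $\bar x_t$ | $\rho/L+z^{1/2}$ |
| LocalSGD (**Theorem 1**) | none | $\bar x_t$ | $\mathcal O_d(\rho/L+z^{1/(d+2)})$ |
| LocalSGD (**Theorem 2.1**) | none | local iterates | $\mathcal O_d(\rho/L+z^{\alpha_d})$ |
| LocalSGD (**Theorem 2.2**) | none | any average of iterates | $\Omega_d(z^{\alpha_d})$ |
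| Perturbed LocalSGD (**Theorem 3**) | none | local iterates | $\rho/L+dz$ |

Table 1: Comparison for $\sigma=0$, small $z=\bar\zeta^2/\varepsilon$ and suitable $\tau$. Every row assumes that each $f_i$ is $L$-smooth.

We do not know whether the factor $d$, or the median, is necessary in Theorem 3.

## A Techniques

### A.1 Basic techniques

Let $g_i=f_i-f$ and $b_i=\nabla g_i$. With $L=1$, each $b_i$ is $2$-Lipschitz. Integrating Assumption 1 over a set $U$ of volume $|U|$ gives
$$\operatorname{avg}_i\int_U\|b_i\|^2\le\bar\zeta^2|U|.\tag{2}$$
For $\eta\le1$ we also have
$$\|x-y-\eta(\nabla f(x)-\nabla f(y))\|\le(1+\rho\eta)\|x-y\|,\tag{3}$$
because every mollification of $f$ has Hessian eigenvalues in $[-\rho,1]$. We write $|B_w|$ for the volume of a ball of radius $w$.

**Lemma 7** (dissimilarity at different points)**.** *For any points $x^1,\dots,x^n,y$ and any $\theta\in(0,1]$,*
$$\operatorname{avg}_i\|b_i(x^i)\|\le\theta\operatorname{avg}_i\|x^i-y\|+10(12/\theta)^{d/2}\bar\zeta.$$

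*Proof.* It suffices to bound the contribution of the workers with $\|b_i(x^i)\|>\theta\|x^i-y\|$. Suppose such a worker has $G<\|b_i(x^i)\|\le2G$. Then $\|b_i\|\ge G/2$ on $B(x^i,G/4)$, and this ball lies in $B(y,3G/\theta)$.

By (2), the fraction of these workers is at most $G_0^2/G^2$, where $G_0=2(12/\theta)^{d/2}\bar\zeta$. Summing over $G=2^kG_0$ with $k\ge0$ gives a contribution of at most $4G_0$. The workers with $\|b_i(x^i)\|\le G_0$ contribute at most $G_0$. $\square$

**Lemma 8** (differences of function values)**.** *Let $h\ge1$ and $a>0$. There are numbers $W_i(a)\ge0$ with $\operatorname{avg}_iW_i(a)\lesssim\omega$ such that*
$$|g_i(x)-g_i(x_0)|\le\frac{a^2}{64h}+W_i(a)\qquad\text{whenever }\|x-x_0\|\le a.$$

*Proof.* Put $w=a/(16\sqrt h)$, and let $\tilde g_i(x)$ be the mean of $g_i$ over $B(x,w)$. By smoothness and the symmetry of the ball, $|\tilde g_i-g_i|\le w^2=a^2/(256h)$.

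Let $\mu_i$ be the mean of $\|b_i\|^2$ over $B(x_0,2a)$. Integrate $\nabla\tilde g_i$ along the segment from $x_0$ to $x$. Any point of $\mathbb R^d$ is within distance $w$ of at most a length $2w$ of this segment. Cauchy–Schwarz and Fubini's theorem therefore give
$$|\tilde g_i(x)-\tilde g_i(x_0)|\le\Big(a\cdot2w\,\frac{|B_{2a}|}{|B_w|}\,\mu_i\Big)^{1/2}\le Cah^{\frac{d-1}4}\sqrt{\mu_i}\le\frac{a^2}{128h}+C'h^{\frac{d+1}2}\mu_i.$$
Let $W_i(a)$ be the last term. Its average is $\lesssim\omega$, because $\operatorname{avg}_i\mu_i\le\bar\zeta^2$ by (2) and $(d+1)/2\le p$. $\square$

### A.2 Proof of the descent lemma

A few workers may travel very far. We show that they barely move the mean, and we apply weak convexity to the others.

Put $\Lambda=\|\nabla f(x_0)\|+\omega^{1/4}$. Let $a_i$ be the smallest number of the form $2^k\Lambda$, $k\ge0$, with $a_i^2\ge hA_i$. By Cauchy–Schwarz, $\|x_\tau^i-x_0\|^2\le hA_i\le a_i^2$. If $a_i>\Lambda$, then also $a_i^2<4hA_i$.

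Gradient descent decreases $f_i$ by at least $A_i/2$. Hence Lemma 8 gives
$$f(x_\tau^i)\le f(x_0)-\frac{A_i}2+\frac{a_i^2}{64h}+W_i(a_i).\tag{4}$$
Define $N=\{i:a_i\le64h\Lambda\}$ and $\bar A=\frac1n\sum_{i\in N}A_i$.

*Workers outside $N$.* Weak convexity gives
$$f(x_\tau^i)\ge f(x_0)-\Lambda a_i-\frac\rho2a_i^2\ge f(x_0)-\frac{3a_i^2}{64h}.$$
Since $A_i/2>a_i^2/(8h)$, inequality (4) forces $W_i(a_i)\ge a_i^2/(16h)$. By Markov's inequality, for each $a>64h\Lambda$ the fraction of workers with $a_i=a$ is $\lesssim h\omega/a^2$. Summing over the dyadic values of $a$ gives
$$1-\frac{|N|}n\lesssim\frac\omega{h\Lambda^2}\le\sqrt\omega,\qquad\kappa:=\frac1n\sum_{i\notin N}a_i\lesssim\frac\omega\Lambda\le\omega^{3/4}.\tag{5}$$

*Workers in $N$.* Smoothness gives $\|\nabla f_i(x^i_t)\|\ge(1-\eta)^t\|\nabla f_i(x_0)\|$. Since $h\ge1$, it follows that
$$A_i\ge\tfrac12(1-e^{-2h})\|\nabla f_i(x_0)\|^2\ge\tfrac13\|\nabla f_i(x_0)\|^2.$$
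Thus $\Lambda^2\le9A_i+3\|b_i(x_0)\|^2+3\sqrt\omega$. Whether $a_i=\Lambda$ or $a_i>\Lambda$, we obtain
$$\frac{a_i^2}{64h}\le\frac9{64}A_i+\|b_i(x_0)\|^2+\sqrt\omega.$$
On $N$ the numbers $a_i$ take at most $7+\log_2h$ values, so $\frac1n\sum_{i\in N}W_i(a_i)\lesssim\omega h$.

*Averaging.* Let $z^i=x_\tau^i$ for $i\in N$ and $z^i=x_0$ otherwise, and let $\bar z=\operatorname{avg}_iz^i$. Then $\operatorname{avg}_i\|z^i-x_0\|^2\le h\bar A$. Weak convexity, (4) and $\bar\zeta^2\le\omega$ give
$$f(\bar z)\le\operatorname{avg}_if(z^i)+\frac{\rho h}2\bar A\le f(x_0)-\frac{21}{64}\bar A+C\sqrt\omega\,h.$$
Finally, $\|\bar x_\tau-\bar z\|\le\kappa$ and $\|\nabla f(\bar z)\|\le\Lambda+\sqrt{h\bar A}$. By smoothness and (5),
$$f(\bar x_\tau)-f(\bar z)\le\Lambda\kappa+\kappa\sqrt{h\bar A}+\frac{\kappa^2}2\le\frac{\bar A}{16}+C\omega h.$$
Adding the last two displays proves Lemma 4. $\square$

### A.3 Proof of the distance lemma

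Let $y_t$ be gradient descent on $f$ from $x_0$. Let $\tilde x^i_t$ start at $x_0$ and follow $f$ with the oracle errors of worker $i$:
$$\tilde x_{t+1}^i=\tilde x_t^i-\eta\nabla f(\tilde x_t^i)-\eta\big(\mathbf g_t^i-\nabla f_i(x_t^i)\big).$$
These errors are martingale differences, so (3) gives $\mathbb E\|\tilde x_t^i-y_t\|^2\le e^2\eta^2\tau\sigma^2$.

Put $S_t=\operatorname{avg}_i\|\tilde x_t^i-y_t\|$, $D_t=\operatorname{avg}_i\|x_t^i-\tilde x_t^i\|$ and $\theta=\min\{1,1/h\}$. By (3) and Lemma 7 with $y=y_t$,
$$D_{t+1}\le(1+\rho\eta+\theta\eta)D_t+\theta\eta S_t+C\eta\theta^{-d/2}\bar\zeta.$$
Since $(\rho+\theta)h\le2$, unrolling and applying Minkowski's inequality gives
$$(\mathbb ED_t^2)^{1/2}\lesssim\eta\sqrt\tau\sigma+h\theta^{-d/2}\bar\zeta.$$
Lemma 5 follows from $\operatorname{avg}_i\|x_t^i-\bar x_t\|\le2(D_t+S_t)$. $\square$

### A.4 Proof of the stalling lemma

Put $r=h^{d/(d+1)}\in[1,h]$ and $w=r/(4h)$, so that $\eta\le w\le1/4$. For a stalled worker $i$, let $T_i$ be the first $t$ at which
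$$\|b_i(x_t^i)\|>\tfrac12\qquad\text{or}\qquad\eta\sum_{k\le t}\|b_i(x_k^i)\|>r.$$
Such a time $t<\tau$ exists. Otherwise $\|\nabla f_i(x_t^i)\|>1/2$ throughout the round, which gives $A_i>h/4$.

*A common region.* Let $j$ be a stalled worker with the largest $T_j$. For every stalled $i$ and every $t\le T_i$, inequality (3) gives $\|x_t^i-x_t^j\|\le2re^{\rho h}\le3r$.

The polygonal path of worker $j$ has length at most $\sqrt{hA_j}\le h/2$. Its $4r$-neighborhood $U$ therefore has volume
$$|U|\lesssim hr^{d-1}=h^p,$$
and $U$ contains $B(x_t^i,1)$ for all stalled $i$ and all $t\le T_i$. By (2), it remains to prove that every stalled worker satisfies
$$\int_U\|b_i\|^2\gtrsim1.\tag{6}$$

*Case 1: $\|b_i(x^i_{T_i})\|>1/2$.* Then $\|b_i\|\ge1/4$ on a ball of radius $1/8$ inside $U$, and (6) follows.

*Case 2: $\|b_i(x_t^i)\|\le1/2$ for all $t\le T_i$.* For these $t$,
$$f(x_{t+1}^i)-f(x_t^i)\le-\frac\eta2\|\nabla f(x_t^i)\|^2+\frac\eta2\|b_i(x_t^i)\|^2\le-\frac{3\eta}8\|\nabla f(x_t^i)\|^2.$$
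This limits the time the worker spends in any small ball. Suppose a ball of radius $w$ contains $x^i_t$ for $m\ge1$ values of $t\le T_i$. Let $M>1$ be the maximum of $\|\nabla f\|$ on the ball. On the ball, $\|\nabla f\|\ge M-2w\ge M/2$, and $f$ varies by at most $2wM$. Comparing the first and last visits gives $(m-1)\frac{3\eta}{32}M^2\le2wM$. Hence $m\eta\le23w$.

Using this bound, the Lipschitz continuity of $b_i$, and Cauchy–Schwarz in turn,
$$23w\int_U\|b_i\|^2\ \ge\ \eta\sum_{t\le T_i}\int_{B(x_t^i,w)}\|b_i\|^2\ \ge\ |B_w|\,\eta\sum_{t\le T_i}\big(\|b_i(x_t^i)\|-2w\big)_+^2\ \ge\ |B_w|\frac{(r-2wh)^2}h.$$
Since $2wh=r/2$, we get $\int_U\|b_i\|^2\gtrsim w^{d-1}r^2/h\gtrsim r^{d+1}/h^d=1$. This proves (6) and Lemma 6. $\square$

## B Proof of the lower bound

We build an instance with $\varepsilon=1$, smoothness $L_0=L_0(d)$ and average squared dissimilarity $\lesssim\ell^{-p}$, for any sufficiently large integer $\ell$. The global objective is a straight slope. At regular intervals, each worker meets a channel that steers it to a bump of its own.

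### B.1 Construction

First let $d\ge2$. Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$ and take $x_0=0$. Let $f$ be a smooth convex function of $u$ alone, equal to $-2u$ for $u\le D$ and constant for $u\ge D+1$, with second derivative bounded by an absolute constant. Then $f(0)-\inf f\le2D+2$.

Fix the following $C^\infty$ functions on $\mathbb R$, with derivative bounds independent of $\ell$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[\frac32,\ell+1]$, and vanishes outside $[1,\ell+2]$.
- $\phi$ is even, constant near $0$, nondecreasing on $(-\infty,0]$, and zero outside $[-2,2]$. It has $\phi'(-1)=K:=3(d+1)2^d$.
- $\beta$ is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.
- $v$ vanishes outside $[0,4]$ and satisfies $|v'|\le2$, $v'(1)=2$ and $v'(3)=-2$.

Define
$$w(u)=\ell^{-\frac1{d+1}}(u/\ell)^d,\qquad m(u)=(u-1)w(u),\qquad q(u)=(u-2)w(u),$$
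and put $\lambda_-=q(\ell)$ and $\lambda_+=\lambda_-+1$. For large $\ell$ we have $\lambda_-\ge3$, and on $[1,\ell+2]$ we have $w\le1$ and $0\le m\le\lambda_+$.

The workers are the $n=2\ell^d$ triples $(e,j,s)$ with
$$e\in\{1+k/\ell:0\le k<\ell\}^{d-1},\qquad j\in\{1,\dots,\ell\},\qquad s=\pm1.$$
For $0\le u\le P:=7\ell$, let
$$\psi_{e,j}(u,y)=\underbrace{-\|e\|^2\chi(u)w(u)^2\,\phi\Big(\frac{\|y-m(u)e\|}{\|e\|w(u)}\Big)}_{\text{channel}}+\underbrace{v(u-\ell-5j)\,\beta\Big(\frac{\|y-\lambda_-e\|}{\|e\|}\Big)}_{\text{bump}},$$
where the channel term is zero wherever $\chi$ is. Extend $\psi_{e,j}$ to be $P$-periodic in $u$, and set
$$f_{e,j,s}(u,y)=f(u)+\psi_{e,j}(u,sy)-\psi_{e,j}(u,-sy).$$
The perturbations for $s=\pm1$ cancel, so these functions average to $f$.

*Smoothness.* On $[1,\ell+2]$, the first two derivatives of $w$ and $m$ are $\lesssim w$. Up to second order, each $u$-derivative of the channel therefore costs a bounded factor, and each $y$-derivative costs a factor $\lesssim1/w$. So the channel has $u$-derivative $\lesssim w^2$, gradient $\lesssim w$ and Hessian $\lesssim1$. The bump has gradient and Hessian $\lesssim1$. Hence all workers are $L_0$-smooth, for some $L_0$ independent of $\ell$.

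*Similarity.* Fix $(u,y)$ with $u\in[0,P]$.

The channel has a nonzero gradient there only if $u\in[1,\ell+2]$ and $\|y-(u-1)w(u)e\|\lesssim w(u)$. This holds for a fraction $\lesssim u^{1-d}$ of the vectors $e$. The mean squared gradient of the channels is therefore
$$\lesssim w(u)^2u^{1-d}\lesssim\ell^{-\frac2{d+1}-(d-1)}=\ell^{-p}.$$

The bump has a nonzero gradient there for at most one $j$, and only for $e$ in a ball of radius $\lesssim1/\lambda_-$. The mean squared gradient of the bumps is therefore $\lesssim\ell^{-1}\lambda_-^{1-d}\lesssim\ell^{-p}$.

The same bounds hold at $(u,-y)$. So Assumption 1 holds whenever $\bar\zeta^2\ge C\ell^{-p}$.

### B.2 Dynamics

Work in the region $u\le D$, and measure $u$ from the start of the current period. Consider worker $(e,j,+1)$ at a point $(u,\lambda e)$ with $\lambda\ge0$. Its $y$-gradient is a multiple of $e$, and a step sends $\lambda$ to $\lambda+\eta_tF(u,\lambda)$, where
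$$F=\underbrace{\chi w\,\phi'\Big(\frac{\lambda-m}w\Big)}_{F_1}+\underbrace{\chi w\,\phi'\Big(\frac{-\lambda-m}w\Big)}_{\ge0}-\frac{v(u-\ell-5j)\,\beta'(\lambda-\lambda_-)}{\|e\|^2}.$$
Enlarge $L_0$ so that it exceeds $8$, $\sup|v''|$, and the Lipschitz constants of $F$ and $F_1$ in $\lambda$. For $\eta_t\le1/L_0$, both $\lambda+\eta_tF$ and $\lambda+\eta_tF_1$ are then nondecreasing in $\lambda$.

We have $F(u,0)\ge0\ge F(u,\lambda_+)$. A worker that starts on the axis $y=0$ therefore keeps $\lambda\in[0,\lambda_+]$.

Its velocity in $u$ lies in $[0,4]$ everywhere, and, for large $\ell$, in $[1,3]$ on $[0,\ell+2]$. So $u$ never decreases, and it grows by at most $1/2$ per step.

**Claim.** *A worker that enters a new period during a round does not leave that period in the same round.*

*Proof.* The worker enters with $u\le1/2$. We first show by induction that $\lambda_t\ge q(u_t)$ as long as $u_t\le\ell+1$. This is immediate when $u_t\le2$, since $q\le0$ there. If $2<u_{t+1}\le\ell+1$, then $\chi(u_t)=1$ and the bump is inactive. Monotonicity gives
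$$\lambda_{t+1}\ge q(u_t)+\eta_tF_1(u_t,q(u_t))=q(u_t)+\eta_tKw(u_t)\ge q(u_{t+1}).$$
The last step uses $u_{t+1}-u_t\le3\eta_t$, together with $q'\le(d+1)w\le(d+1)2^dw(u_t)$ on $[u_t,u_{t+1}]$.

Hence $\lambda_t\ge\lambda_-$ at the first time that $u_t\ge\ell$. For $u\in[\ell,P]$ we have $F(u,\lambda_-)\ge0$. From that time on, $\lambda$ therefore stays in $[\lambda_-,\lambda_+]$, where $\beta(\lambda-\lambda_-)=1$.

Beyond $\ell+2$, the update of $u$ is then
$$u\mapsto u+\eta_t\big(2-v'(u-\ell-5j)\big).$$
This map is nondecreasing and fixes $\ell+5j+1<P$, so the worker never passes that point. $\square$

Worker $(e,j,-1)$ follows the mirror image of this trajectory. The mean and the geometric median of the endpoints thus lie on the axis, and both lie in the convex hull of the endpoints. By induction over the rounds, all iterates of the first $R$ rounds have first coordinate less than $(R+1)P$, provided that $(R+1)P\le D$. On their convex hull, $\|\nabla f\|=2$.

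For $d=1$, take $f_{j,s}(u)=f(u)+s\,v(u-\ell-5j)$, with the last term extended $P$-periodically. The average squared dissimilarity is at most $4/\ell=4\ell^{-p}$. Each update map is nondecreasing and, in every period, has a fixed point that does not depend on the stepsize. The same conclusion follows.

### B.3 Parameters

Rescale as in Section 2.2, using $L/L_0$ in place of $L$. The smoothness becomes $L_0$, and the gap becomes $\Delta'=L\Delta/(L_0\varepsilon)$. Take
$$\ell=\lceil(C\varepsilon/\bar\zeta^2)^{\alpha_d}\rceil,\qquad D=\Delta'/2-1.$$
This $\ell$ is large enough when $c_d$ is small. The condition $(R+1)P\le D$ holds for $1\le R\le\Delta'/(30\ell)$, and $\Delta'/(30\ell)\gtrsim R^\star$. Since $d\alpha_d\le6/5$, we also have $n=2\ell^d\lesssim(\varepsilon/\bar\zeta^2)^{6/5}$. This proves Theorem 2.2. $\square$

## C Proof of Theorem 3

Let $L=\varepsilon=1$, so that the stepsize is $1$ and $\rho\tau\le1/16$. All constants in this section are absolute.

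Condition on the start $x_0$ of a round. Let $y_t$ be gradient descent on $f$ from $x_0$, and let
$$Y_{t+1}=Y_t-\nabla f(Y_t)-\gamma\xi_t,\qquad Y_0=x_0,$$
be its perturbed version. By (3),
$$\mathbb E\|Y_\tau-y_\tau\|^2\le V:=2\tau d\gamma^2=200d\tau^2\bar\zeta^2.$$

*Change of measure.* Let $\mathbb P$ be the law of the path $Y$, and let $\mathbb P_i$ be the law of worker $i$'s path. Their transitions from a point $x$ are Gaussians with covariance $\gamma^2I$ whose means differ by $b_i(x)$. By the chain rule for the KL divergence,
$$\operatorname{avg}_i\mathrm{KL}(\mathbb P\,\|\,\mathbb P_i)=\frac1{2\gamma^2}\sum_{t<\tau}\mathbb E\operatorname{avg}_i\|b_i(Y_t)\|^2\le\frac1{200}.$$
In this direction of the divergence, all the $b_i$ are evaluated at the *same* point $Y_t$, so Assumption 1 applies. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}_i\mathrm{TV}(\mathbb P,\mathbb P_i)\le1/20.\tag{7}$$

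*The median.* Let $x^+$ be the geometric median of the endpoints, and put $s=\sqrt{20V}$. By Markov's inequality and (7), the expected fraction of endpoints outside $B(y_\tau,s)$ is at most $1/10$. The workers are independent, so by Hoeffding's inequality this fraction is at most $1/3$ except with probability $e^{-n/10}$.

When the fraction is at most $1/3$, the minimality of $x^+$ gives
$$0\ge\operatorname{avg}_i\big(\|x_\tau^i-x^+\|-\|x_\tau^i-y_\tau\|\big)\ge\tfrac23\big(\|x^+-y_\tau\|-2s\big)-\tfrac13\|x^+-y_\tau\|,$$
and so $\|x^+-y_\tau\|\le4s$.

On the exceptional event we use $\|x^+-y_\tau\|\le2\operatorname{avg}_i\|x_\tau^i-y_\tau\|$, which always holds. Let $Y^i$ be the copy of $Y$ driven by worker $i$'s noise. Since $\|b_i\|\le\sqrt n\bar\zeta$ everywhere, (3) gives $\|x_\tau^i-Y_\tau^i\|\le2\tau\sqrt n\bar\zeta$. Combining the two events,
$$\mathbb E\|x^+-y_\tau\|^2\le16s^2+8V+32\tau^2\bar\zeta^2ne^{-n/10}=\mathcal O(V).\tag{8}$$

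*Descent.* Put $Q=f(x_0)-f(y_\tau)$. Applying (3) to $y_\tau$ and $y_{\tau-1}$ gives $\|\nabla f(y_\tau)\|\le(1+\rho)\|\nabla f(y_{\tau-1})\|$. Hence
$$Q\ge\tfrac12\|\nabla f(y_{\tau-1})\|^2\ge\tfrac13\|\nabla f(y_\tau)\|^2.$$
By smoothness and Young's inequality, every $x$ then satisfies
$$|f(x)-f(y_\tau)|\le Q/2+2\|x-y_\tau\|^2.$$
Apply this at $x^+$, using (8), and at $Y_\tau$:
$$f(x_0)-\mathbb Ef(x^+)\ge Q/2-\mathcal O(V),\qquad f(x_0)-\mathbb Ef(Y_\tau)\le3Q/2+2V.$$
Summing the one-step smoothness inequality for $Y$ now gives
$$\sum_{t<\tau}\mathbb E\|\nabla f(Y_t)\|^2\le2\big(f(x_0)-\mathbb Ef(Y_\tau)\big)+\tau d\gamma^2\le6\big(f(x_0)-\mathbb Ef(x^+)\big)+\mathcal O(V).$$

By (7) and Markov's inequality, $\operatorname{avg}_i\Pr(\|\nabla f(x^i_t)\|>1)\le\frac1{20}+\mathbb E\|\nabla f(Y_t)\|^2$. Average this over $t$ and over the rounds. The function values telescope, so a uniformly random iterate fails to be $1$-stationary with probability at most
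$$\frac1{20}+\frac{6\Delta}{\tau R}+\mathcal O(d\tau\bar\zeta^2).$$
Since $d\tau\bar\zeta^2\le c_0$, this is at most $1/10$ when $c_0$ is small and $R\ge240\Delta/\tau$. The hypothesis on $R$ implies the latter for large $C_0$, because $1/\tau=\mathcal O(d\bar\zeta^2+\rho)$. $\square$
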